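# Quasiperiodic Time Averages for Open Sets of Games

Claude

*Autonomous unpublished manuscript*

For every $d\ge2$ we construct an open set of symmetric two-person games with $5d-1$ strategies, played in one population, in which the time averages of almost all solutions of the replicator equation are asymptotically quasiperiodic in logarithmic time. The frequencies do not lock. For almost every game in the set they are rationally independent, and the limit set of the averages contains a topological ball of dimension $d$. This limit set lies in an attractor of the multivalued best response dynamics. For independent, uniformly distributed payoffs, the same behavior occurs on an open set of initial states with probability tending to one as the number of strategies grows. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. INTRODUCTION

Let $A$ be the $n\times n$ payoff matrix of a symmetric two-person game, played in one population whose state lies in the simplex $S_n$. We are concerned with the *replicator equation*

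$$\dot x_i=x_i[(Ax)_i-x\cdot Ax],\tag{RE}$$

with its *time averages*

$$z(t)=\frac1t\int_0^t x(t')\,dt',\tag{AR}$$

and with *continuous fictitious play*

$$\frac{d}{dt}(tz)\in BR(z),\tag{CFP}$$

where $BR(z)$ is the set of mixed best replies to $z$. In the time $\log t$, CFP becomes the *best response dynamics*

$$\dot z\in BR(z)-z.\tag{BR}$$

Solutions of BR exist for all positive times but need not be unique. On bounded time intervals they form a compact set, which depends upper semicontinuously on the initial point (Aubin and Cellina, 1984).

Gaunersdorfer and Hofbauer (1995) showed for three cyclic games that AR and BR approach the same closed polygon, which they named after Shapley (1964). They proposed that the two processes generally behave alike. They also asked whether there are attractors besides Nash equilibria and Shapley polygons, in particular quasiperiodic or chaotic ones.

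Hofbauer, Sorin, and Viossat (2009) proved that the limit set of AR along an interior orbit is always invariant and internally chain transitive under BR. Chaotic BR paths were found by Cowan (1992) and by van Strien and Sparrow (2011), and Chawanya (1995) observed chaos in logarithmic time for RE.

Less is known about quasiperiodicity. It occurs for a trivial reason when two rock–scissors–paper games are played side by side without interaction. In zero-sum games, the direction from which fictitious play approaches equilibrium can move quasiperiodically (Ostrovski and van Strien, 2011). Both classes are null sets of games. One would hardly expect more, since the frequencies of smooth oscillators typically lock on open sets of parameters once the oscillators are coupled.

We show that time averages can nevertheless be quasiperiodic throughout an open set of games, with any number of frequencies and no locking. Section 2 states the results and describes the games. Section 3 studies their building block, and Section 4 contains the main proofs. Section 5 treats large random games.

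## 2. GAMES WITH $d$ ROCK–SCISSORS–PAPER CYCLES

Write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**THEOREM 1.** *Let $d\ge2$ and $n=5d-1$. There are a nonempty open set $\mathcal U$ of $n\times n$ matrices and rational functions $\rho_0,\dots,\rho_{d-1}>1$ on $\mathcal U$, with linearly independent differentials, such that the following hold.*

(a) *Every $A\in\mathcal U$ has a unique symmetric Nash equilibrium $E$. It is completely mixed, and its stable manifold under RE has codimension two.*

(b) *For every $A\in\mathcal U$ there is a continuous map $\Phi:\mathbb T^d\to\operatorname{int}S_n$, one-to-one on a nonempty open set, with this property: for each interior solution of RE that does not converge to $E$, there is a constant $c$ such that*

$$z(t)-\Phi\Big(c+\frac{\log t}{\log\rho_0},\ \frac{\log t}{\log\rho_1},\dots,\frac{\log t}{\log\rho_{d-1}}\Big)\to0\qquad(t\to\infty).\tag{2.1}$$

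(c) *For almost every $A\in\mathcal U$ the frequencies $1/\log\rho_j$ are rationally independent. All the averages in* (b) *then have the same limit set $\Sigma=\Phi(\mathbb T^d)$, which contains a topological $d$-ball. Their distribution in the time $\log t$ converges to the image of Haar measure under $\Phi$.*

**THEOREM 2.** *For every $A\in\mathcal U$ there is a point $p$ such that every BR path starting at $p$ is back at $p$ after time $\log\rho_0$. The union $\Lambda$ of these closed orbits is compact and asymptotically stable under BR. It contains $\Phi(\mathbb T^d)$ but not $E$. The map $\Phi$ sends every orbit of the linear flow with frequencies $1/\log\rho_j$ to a BR path.*

No path leaves $\Lambda$, and each of its points can be reached from every other. Thus $\Lambda$ is a cyclically stable set (Gilboa and Matsui, 1991), of dimension at least $d$. BR paths in $\Lambda$ are not unique, and the replicator equation chooses among them on a quasiperiodic schedule. In case (c), a closed BR orbit passes through every point of $\Sigma$, yet no interior time average converges to any of these orbits.

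The games for which all the ratios $\log\rho_j/\log\rho_0$ are rational form a dense null set in $\mathcal U$. For them, (2.1) is periodic in $\log t$.

To describe the games, number the strategies $0,1,\dots,n-1$ and put $w_i=x_i/x_0$ and $\tau=\int_0^tx_0$. A prime denotes $d/d\tau$. Following Hofbauer (1981), RE becomes the Lotka–Volterra equation

$$w_i'=w_i(r-Mw)_i,\qquad r_i=a_{i0}-a_{00},\quad M_{ij}=a_{0j}-a_{ij}.\tag{2.2}$$

We call the strategies $i\ge1$ *species*. The map $A\mapsto(r,M)$ is linear and onto, and $\mathcal U$ will be the preimage of a small neighborhood of one *model*.

The building block is a *triple* of species,

$$v_i'=v_i(s_i-v_i-3v_{i+1})\qquad(i\bmod 3),\tag{2.3}$$

with *growth vector* $s$. For $s=\mathbf 1=(1,1,1)$ this is the system of May and Leonard (1975), with an attracting heteroclinic cycle. For $s=-\mathbf 1$ the triple dies out. For

$$s=\sigma:=(10003,\,4,\,30001)$$

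it comes to rest at $v^*=(10^4,1,1)$.

Let $m=d-1$, let $\kappa$ be large, and let $\delta>0$ be small. The model has $5m+3$ species:

* The *clock* is a triple consisting of the species $1,2,3$, with $s=\mathbf 1$.
* There are $2m$ *timers*, whose densities satisfy
$$h_l'=\kappa h_l\,[1-h_l-(2+l\delta)w_1],\qquad l=1,\dots,2m.\tag{2.4}$$
* There are $m$ further triples $X_1,\dots,X_m$. The growth vector of $X_j$ is
$$s^j=\sigma+h_{2j-1}(\mathbf 1-\sigma)-2h_{2j}\mathbf 1+h_{2m}(\sigma+\mathbf 1).\tag{2.5}$$

The clock passes through three phases, of lengths about $H$, $2H$, $4H$, and $H$ is multiplied by about 8 in each round. Species 1 suppresses the timers, which return one at a time near the middle of phase 2. Timer $2j-1$ sets $X_j$ spiraling toward its own heteroclinic cycle, and timer $2j$ stops it. The last timer brings all the $X_j$ back to rest.

Two facts drive the proof. First, in logarithmic coordinates the spiral of $X_j$ grows from size about 1 to size about $H$, by a factor $\rho_j$ per turn. Its final position therefore displays $\log H$ modulo $\log\rho_j$. Second, once the triples have come to rest, their excursions leave only a bounded trace in the next value of $H$. This stays true when all payoffs are perturbed, and it is the reason why nothing locks.

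*Remark.* The first fact has precedents. Chawanya (1996) used the passage near an embedded heteroclinic cycle to obtain logarithmically oscillating return maps and infinitely many attractors. Drivas and Mailybaev (2021) found a similar phase in regularized solutions that leave a non-Lipschitz singularity. The new point is its combination with the second fact, which produces an exact rotation.

## 3. A SINGLE TRIPLE

In this section $v$ is a positive solution of (2.3), the vector $s$ may depend on time, $y_i=-\log v_i$, and $|\cdot|$ is the maximum norm.

**LEMMA 1.** *On the box $0<v_1,v_3\le10^5$, $0<v_2\le10$ there is a function $W\ge0$ that tends to infinity when some $v_i\to0$ and satisfies, with absolute constants $c_1,C_1>0$,*

$$|v-v^*|^2\le C_1W,\qquad W'\le-c_1\min(W,1)+C_1|s-\sigma|\quad\text{a.e.}$$

*Proof.* Put $\xi_2=v_2-1$, $\xi_3=v_3-1$, and $\xi_1=v_1-10^4+3\xi_2$. For $s=\sigma$,

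$$y_1'=\xi_1,\qquad y_2'=\xi_2+3\xi_3,\qquad y_3'=3\xi_1-9\xi_2+\xi_3.\tag{3.1}$$

The function $V=3(\xi_2+y_2)+(\xi_3+y_3)+\xi_1^2/2$ is nonnegative, and in the box

$$\begin{aligned}V'&=-3\xi_2^2-\xi_3^2-v_1\xi_1^2-3\xi_1\xi_3-3v_2\xi_1(\xi_2+3\xi_3)\\&\le-\xi_2^2-\tfrac12\xi_3^2-(v_1-4437)\xi_1^2.\end{aligned}$$

Let $W=V+C\max(0,\log(5000/v_1))$. If $v_1<5000$, then $y_1'<-1$, so $W'\le-1$ for large $C$. Elsewhere $W'$ is at most a negative multiple of $|v-v^*|^2$. Near $v^*$, $W$ is comparable to $|v-v^*|^2$, and away from $v^*$ it is bounded away from zero. Finally, $\partial W/\partial y$ is bounded in the box, which gives the term in $s-\sigma$. ∎

Fix a small $\varepsilon>0$ and then a large $H_0$. The *gates* are the sets

$$G_i=\{v:\ v_i=\varepsilon,\ \tfrac12<v_{i-1}<2,\ y_{i+1}>H_0\}.$$

The *depth* of a point of $G_i$ is $y_{i+1}$.

**LEMMA 2.** *Let $v$ start in $G_i$ at depth $H$. The following holds as long as $|s-\mathbf 1|\le\sqrt\varepsilon$. The solution crosses $G_{i+1}$ transversally after time $(1+O(\sqrt\varepsilon))H$, at depth $(2+O(\sqrt\varepsilon))H$. On the way,*

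$$\varepsilon\le v_i\le2,\qquad v_{i+1}\le\varepsilon,\qquad\int(v_{i-1}+v_{i+1})=O(1),$$

*and after an initial time $O(1)$,*

$$v_i=1+O(\sqrt\varepsilon),\quad v_{i-1}\le\varepsilon,\quad y_{i-1}'=2+O(\sqrt\varepsilon),\quad y_{i+1}'=-1+O(\sqrt\varepsilon).$$

*The constants in $O(\sqrt\varepsilon)$ are absolute, and those in $O(1)$ depend only on $\varepsilon$.*

*Proof.* While $v_{i+1}\le\varepsilon$, we have $v_i'=v_i(1+O(\sqrt\varepsilon)-v_i)$. So $v_i$ reaches $1+O(\sqrt\varepsilon)$ in bounded time. From then on $y_{i-1}'\ge1$, and after a further bounded time $v_{i-1}\le\varepsilon$. For large $H_0$, this happens before $v_{i+1}$ reaches $\varepsilon$. The two rates now follow from (2.3). They give the bound on the integral, the duration, and the new depth. ∎

We call this passage a *leg* with *leader* $i$. The next two lemmas use the function of Schuster, Sigmund, and Wolff (1979),

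$$P=\frac{v_1v_2v_3}{(v_1+v_2+v_3)^3}.$$

**LEMMA 3.** *There is $\eta\in(0,\varepsilon]$ such that, if $\limsup_{\tau\to\infty}|s-\mathbf 1|<\eta$, then either $|v-\mathbf 1/4|\le\varepsilon$ for all large $\tau$, or $v$ meets gates at arbitrarily late times.*

*Proof.* Let $a=\sum v_i$ and $b=\sum v_iv_{i+1}\le a^2/3$. For large $\tau$,

$$a'=a\,(1-a-b/a+O(\eta)),\qquad(\log P)'=-\frac1{2a}\sum_{i<j}(v_i-v_j)^2+O(\eta).\tag{3.2}$$

Hence $\frac12\le a\le2$ eventually. Choose $\gamma>0$ small, and then $\eta$ much smaller. If $P>\frac1{27}-\gamma$ at all late times, then $v/a$ stays close to $\mathbf 1/3$ and $a$ becomes close to $3/4$. This is the first alternative. Otherwise (3.2) gives $P\to0$.

For $s=\mathbf 1$, every boundary solution with $\frac12\le a\le2$ converges to a unit vector. By compactness and continuous dependence, if $\eta$ is small, our solution enters the $\varepsilon/2$-neighborhood of some unit vector $e_{i-1}$ at arbitrarily late times. From there $v_{i-1}$ stays near 1, $v_{i+1}$ decreases, and $v_i$ grows to $\varepsilon$. Since $P\to0$, the point reached lies in $G_i$ if the time is late enough. ∎

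**LEMMA 4.** *For large $\kappa$, independent of $\varepsilon$, the following holds. Let $h=1/(1+e^{-\kappa\tau})$ and $s=\sigma+h(\mathbf 1-\sigma)$. If $v\to v^*$ as $\tau\to-\infty$, then $v$ meets gates at arbitrarily late times.*

*Proof.* The solution stays in the box of Lemma 1, and

$$\int_{-\infty}^0h=\int_0^\infty(1-h)=\frac{\log2}{\kappa}.$$

So $W(v(0))=O(1/\kappa)$, and $P(v(0))$ is close to $P(v^*)<10^{-8}$. The computation in (3.2) gives $(\log P)'\le C(1-h)$ with an absolute constant $C$. Hence $P<1/100$ for all $\tau\ge0$ if $\kappa$ is large. This excludes the first alternative of Lemma 3. ∎

## 4. PROOFS OF THEOREMS 1 AND 2

We fix $\kappa$ by Lemma 4. Then we choose $\delta\le1/(4m)$ small, then $\varepsilon$ with $\sqrt\varepsilon\ll\delta$, and finally $\mathcal U$, which will be shrunk finitely many times. Constants in $O(\delta)$, $O(\varepsilon)$, and their square root versions depend only on $m$ and $\kappa$. Constants in $O(1)$ may depend on all these choices and on the solution, but not on time.

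For use in Section 5, we allow a continuous, exponentially decaying function $g(\tau)$ to be added to the growth rates in (2.2). Theorem 1 is the case $g=0$.

**4.1 (RE, CFP).** *A common form of the two dynamics.* In the model, $M$ is block triangular. Its diagonal blocks have nonnegative entries and positive principal minors. Hence all principal minors of $M$ are positive. Moreover, there is $c_2>0$ with

$$\sum_iq_iw_i(Mw)_i\ge c_2|w|^2\qquad(w\ge0),\tag{4.1}$$

where $q_i=1$ for the clock and the timers, and $q_i$ is a small positive number for the other species. Both properties persist in $\mathcal U$.

By (4.1), no symmetric Nash equilibrium has $x_0=0$. The others correspond to solutions of

$$w\ge0,\qquad Mw-r\ge0,\qquad w\cdot(Mw-r)=0.$$

This linear complementarity problem has exactly one solution, because the principal minors are positive (Samelson, Thrall, and Wesler, 1958).

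Applying (4.1) to $(\sum q_iw_i)'$ shows that solutions of (2.2) eventually satisfy $|w|\le B$, with $B$ depending only on $m$ and $\kappa$. We take $\mathcal U$ so small that, on this set, the growth rates differ from those of the model by less than $\eta/2$. For a triple we count this difference, and $g$, as part of its growth vector. Eventually $h_l\le1.1$ for all $l$, and then by (2.5) every $X_j$ enters and stays in the box of Lemma 1.

For RE, put $y_i=-\log w_i$ and $u(\tau)=\int_0^\tau w$. Then $tz(t)=(\tau,u(\tau))$, and the increments over any interval satisfy

$$\Delta y=M\Delta u-r\,\Delta\tau+O(1).\tag{4.2}$$

For CFP, *define* $(\tau,u)=tz$ and $y=Mu-r\tau$, so that $y_i=t[(Az)_0-(Az)_i]$. If $\min y_i<0$, only the minimizing species are played. At almost all such times they have the same derivative $dy_i/dt$, which is positive and bounded away from zero by (4.1). So the region $y\ge0$ is reached and never left.

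In this region, a species that is played has $y_i=0$, and hence $dy_i/dt=0$ almost everywhere. By (4.1), the weight of strategy 0 is then bounded below. We can therefore use $\tau$ as time, and obtain

$$y'=Mw-r,\qquad y\ge0,\qquad w=u'\ge0,\qquad w_iy_i=0,\tag{4.3}$$

with $|w|\le B$. Conversely, a solution of (4.3) with $y=Mu-r\tau$ and $(\tau,u)>0$ is a CFP path.

For a set $S$ of species, let $w^S$ be the vector supported on $S$ with $(Mw^S-r)_i=0$ for $i\in S$. Put $D^S=Mw^S-r$.

**LEMMA 5.** *Suppose that $\Delta u_l=O(1)$ on $[\tau_0,\tau_1]$ for all $l\notin S$.*

(a) *If $\Delta y_l=O(1)$ for $l\in S$, then $\Delta y=D^S\Delta\tau+O(1)$.*

(b) *Let $i\notin S$ and $D_i^S\ne0$. If $y_l(\tau_1)=O(1)$ for $l\in S\cup\{i\}$, then*

$$(\Delta\tau,\,y(\tau_1))=L_{S,i}\,y(\tau_0)+O(1),$$

*where the matrix $L_{S,i}$ is a rational function of $(r,M)$.*

*For solutions of (4.3) the same holds with every $O(1)$ replaced by $0$.*

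*Proof.* Solve the rows $S$ of (4.2) for $\Delta u_S$ and substitute. This gives

$$\Delta y=M_{\cdot S}M_{SS}^{-1}\Delta y_S+D^S\Delta\tau+O(1),$$

and (a) follows. In (b), $\Delta y_S=-y_S(\tau_0)+O(1)$, and row $i$ determines $\Delta\tau$. ∎

Part (b) assumes nothing about what the species in $S$ do between $\tau_0$ and $\tau_1$.

**4.2 (RE).** *The timetable.* For $\delta=0$ the model has an interior rest point, with the clock at $\mathbf 1/4$, the timers at $1/2$, and each $X_j$ at $v^*$. Its Jacobian is block triangular. The clock contributes the eigenvalue $-1$ and a complex pair with real part $1/8$. Each timer contributes $-\kappa/2$. Each $X_j$ contributes the roots of

$$(\lambda+10^4)(\lambda+1)^2+27\cdot10^4=0,$$

which have negative real parts by the Routh–Hurwitz criterion. So for small $\delta$ and $\mathcal U$ there is a hyperbolic interior rest point $E$ with two unstable directions. Together with 4.1, this proves Theorem 1(a).

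Now apply Lemma 3 to the clock. In the first alternative, eventually $h_l=\frac12+O(\delta)$. Then $s^j=\sigma+O(\delta)$, and by Lemma 1 each $X_j$ eventually stays within $O(\sqrt\delta)$ of $v^*$. For small $\delta$, hyperbolicity forces convergence to $E$.

From now on we consider the second alternative. By Lemma 2 the clock crosses $G_1,G_2,G_3$ in turn, at times $\alpha_k<\beta_k<\gamma_k<\alpha_{k+1}$. Let $H_k=y_2(\alpha_k)$. Then $H_k\to\infty$, and the three *phases* of round $k$ have lengths

$$(1+O(\sqrt\varepsilon))H_k,\qquad(2+O(\sqrt\varepsilon))H_k,\qquad(4+O(\sqrt\varepsilon))H_k.$$

**LEMMA 6.** *The following holds for all large $k$.*

(a) *Timer $l$ returns to the level $\varepsilon$ at a time*

$$\tau_{k,l}=\beta_k+(1+l\delta+O(\sqrt\varepsilon))H_k.$$

*Its integral over $[\alpha_k,\tau_{k,l}]$ is $O(1)$. Moreover, $h_l\le\varepsilon$ on $[\alpha_k+O(1),\tau_{k,l}]$, and $h_l=1+O(\varepsilon)$ on $[\tau_{k,l}+O(1),\alpha_{k+1}]$.*

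(b) *For the triple $X_j$, we have $W=O(\varepsilon)$ on $[\alpha_k+O(1),\tau_{k,2j-1}]$ and $W\le1$ on $[\gamma_k,\alpha_{k+1}]$.*

*Proof.* (a) Apart from bounded intervals after $\alpha_k$ and $\beta_k$, we have $w_1=1+O(\sqrt\varepsilon)$ in phase 1 and $w_1\le\varepsilon$ in phases 2 and 3. So in phase 1, $h_l$ decays exponentially, and $-\log h_l$ increases by $\kappa(1+l\delta+O(\sqrt\varepsilon))H_k$. Afterwards $-\log h_l$ decreases at the rate $\kappa(1+O(\varepsilon))$ until $h_l=\varepsilon$. Then $h_l$ rises to $1+O(\varepsilon)$ in bounded time, if the round lasts that long.

If the level $\varepsilon$ is not reached before $\alpha_{k+1}$, then $-\log h_l$ has fallen by at least $\kappa H_k$ over the round. This cannot go on forever. Once $h_l(\alpha_k)\ge\varepsilon$ for a large $k$, assertion (a) follows for this and all later rounds.

(b) Apart from bounded intervals after $\alpha_k$ and the $\tau_{k,l}$, part (a) and (2.5) give

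$$s^j=O(\varepsilon)+\begin{cases}\sigma&\text{on }[\alpha_k,\tau_{k,2j-1}]\text{ and }[\tau_{k,2m},\alpha_{k+1}],\\ \mathbf 1&\text{on }[\tau_{k,2j-1},\tau_{k,2j}],\\ -\mathbf 1&\text{on }[\tau_{k,2j},\tau_{k,2m}].\end{cases}\tag{4.4}$$

By Lemma 1, $W$ increases by at most $O(\delta)H_k$ between $\alpha_k$ and $\tau_{k,2m}+O(1)$. For small $\delta$ this is less than $c_1H_k/16$. During the rest of the round, $W'\le-c_1/2$ whenever $W\ge1$, and more than $H_k/4$ of this time precedes $\gamma_k$. Hence

$$W\le\max\big(1,\ W(\alpha_k)-c_1H_k/16\big)\qquad\text{on }[\gamma_k,\alpha_{k+1}].$$

For large $k$ this gives $W\le1$ there. In the next round, Lemma 1 and (4.4) then bring $W$ down to $O(\varepsilon)$ in bounded time. ∎

We call $[\tau_{k,2j-1},\tau_{k,2j}]$ the $j$th *window*. The windows, and the gaps between them, have length $(\delta+O(\sqrt\varepsilon))H_k$.

**4.3 (RE).** *The clock forgets the windows.* Let $X$ be the union of the $X_j$, and let $\mathcal T$ be the set of timers. By Lemmas 2 and 6, we can apply Lemma 5(b) to the three phases, with

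$$(S,i)=(\{1\}\cup X,\,2),\qquad(\{2\}\cup\mathcal T\cup X,\,3),\qquad(\{3\}\cup\mathcal T\cup X,\,1).$$

In each case $D_i^S$ is close to $-1$. Since $y(\alpha_k)=H_ke_2+O(1)$, composing the three linear maps gives

$$H_{k+1}=\rho_0H_k+O(1),\qquad\alpha_{k+1}-\alpha_k=\ell H_k+O(1).\tag{4.5}$$

Here $\rho_0$ and $\ell$ are rational functions of the payoffs, equal to 8 and 7 in the model. Consequently there is $T>0$, depending on the solution, such that with $T_k=T\rho_0^k$,

$$H_k=T_k+O(1),\qquad\frac{\alpha_k}{T_k}\to\tau_*:=\frac{\ell}{\rho_0-1}.\tag{4.6}$$

**4.4 (RE).** *Inside a window.* Let $F_j$ consist of species 2, the timers $1,\dots,2j-1$, and the triples $X_{j+1},\dots,X_m$. In window $j$ these species have $y_l=O(1)$. The species outside $F_j\cup X_j$ have bounded integrals over the window, and their densities at its start tend to zero as $k\to\infty$. All this follows from Lemma 2, the proof of Lemma 6, and (4.4).

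Let $i$ be a member of $X_j$. The vector $D^{F_j\cup\{i\}}$ has entries $-\lambda_i$ and $\mu_i$ at the members $i+1$ and $i-1$ of $X_j$. In the model, $\lambda_i=1$ and $\mu_i=2$. Define

$$\rho_j=\frac{\mu_1\mu_2\mu_3}{\lambda_1\lambda_2\lambda_3}.\tag{4.7}$$

This is the ratio that governs the rock–scissors–paper game in Gaunersdorfer and Hofbauer (1995).

Suppose that in the model the coefficient 3 of (2.3) is replaced by $b_0$ for the clock and by $b_j$ for $X_j$. Then $\rho_j=(b_j-1)^3$ for $j=0,\dots,m$. So the differentials of $\rho_0,\dots,\rho_m$ are independent at the model, and hence on $\mathcal U$.

We next describe the self-similar paths that the window can follow. Number legs by $l\in\mathbb Z$, with leaders $i=i_0+l$ modulo 3, and set

$$\pi_0=1,\qquad\pi_{l+1}=\frac{\mu_i}{\lambda_i}\pi_l,\qquad a_{l+1}-a_l=\frac{\pi_l}{\lambda_i},\qquad\lim_{l\to-\infty}a_l=0.$$

For $\chi>0$, the *spiral* with parameter $\chi$ is the Lipschitz function $Y$ on $[0,\infty)$ given by

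$$Y(0)=0,\qquad Y'=D^{F_j\cup\{i\}}\quad\text{on }(\chi a_l,\chi a_{l+1}).$$

It satisfies $Y(\rho_j\tau)=\rho_jY(\tau)$. On leg $l$ its $X_j$-part moves along a segment from $\chi\pi_le_{i+1}$ to $\chi\pi_{l+1}e_{i-1}$. Thus the direction of this part determines $\log\tau/\log\rho_j$ modulo 1.

**LEMMA 7.** *For each $j$ there is a spiral $Y_j$, depending on the game but not on the solution, such that uniformly over window $j$,*

$$y(\tau_{k,2j-1}+\tau)-y(\tau_{k,2j-1})=Y_j(\tau)+o(T_k).$$

*Proof.* We first show that the state at the start of the window converges. In the face $F_j\cup X_j$ the model has a rest point with $w_2=1$, the first $2j-2$ timers at 1, $h_{2j-1}=0$, and $X_j,\dots,X_m$ at $v^*$. Within the face it is hyperbolic, with the single unstable eigenvalue $\kappa$. The model on this face does not involve $\delta$.

Any accumulation point of $w(\tau_{k,2j-1})$ lies in the face and has $h_{2j-1}=\varepsilon$. By Lemmas 2 and 6, its whole backward orbit under (2.2) stays within $O(\sqrt\varepsilon)$ of this rest point. For small $\varepsilon$ and $\mathcal U$, it therefore lies on the local unstable manifold of the perturbed rest point. This is a curve containing exactly one point $p_j$ with $h_{2j-1}=\varepsilon$. Hence $w(\tau_{k,2j-1})\to p_j$. The point $p_j$ depends continuously on the game.

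In the model, $X_j$ moves along the orbit of $p_j$ as in Lemma 4. So it crosses some gate $G_{i_0}$ transversally, at a time when $|h_{2j-1}-1|<\varepsilon$. This persists throughout $\mathcal U$, and hence holds for our solution in all late rounds. From this crossing to the end of the window, $s^j=\mathbf 1+O(\varepsilon)$, so Lemma 2 applies repeatedly.

Let $a_{k,l}$ and $H_{k,l}$, for $0\le l\le L_k$, be the times and depths of the successive crossings, with time measured from the start of the window. Then $L_k\to\infty$ and $L_k=O(\log T_k)$. For fixed $l$, both $a_{k,l}$ and $H_{k,l}$ converge as $k\to\infty$ to their values on the orbit of $p_j$. Write $H_{\infty,l}$ for the limiting depth.

On leg $l$, and on any part of it, Lemma 5(a) applies with $S=F_j\cup\{i\}$. Uniformly in $k$ and $l$, it gives

$$a_{k,l+1}-a_{k,l}=\frac{H_{k,l}}{\lambda_i}+O(1),\qquad H_{k,l+1}=\frac{\mu_i}{\lambda_i}H_{k,l}+O(1).$$

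Put $\chi_k=H_{k,L_k}/\pi_{L_k}$. Summing a geometric series, we get

$$H_{k,l}=\chi_k\pi_l+O(1).$$

Letting $k\to\infty$ and then $l\to\infty$ shows that $\chi_k$ converges to $\chi=\lim_lH_{\infty,l}/\pi_l$. This limit is positive, because $H_{\infty,l}=\chi\pi_l+O(1)$ tends to infinity.

It follows that $a_{k,l}=\chi_ka_l+O(l+1)$. The increment of $y$ therefore differs by $O(L_k^2)$ from the spiral with parameter $\chi_k$. Replacing $\chi_k$ by $\chi$ adds an error $O(|\chi_k-\chi|T_k)$. ∎

**4.5 (CFP).** *The closed orbits.*

**LEMMA 8.** *Every solution of (4.3) with $y(\tau_*)=e_2$ passes through three phases and $m$ windows as above, and satisfies $y(\rho_0\tau_*)=\rho_0e_2$. Outside the windows its continuation is unique.*

*Proof.* Suppose that the clock has $y_i=0<y_{i+1}$. Until $y_{i+1}$ vanishes, $y_i$ cannot become positive, since its derivative would then be $-1+O(\varepsilon)$. So $w_i=1+O(\varepsilon)$. This makes $y_{i-1}'$ positive, so that $w_{i-1}=0$ and

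$$y_{i-1}'=2+O(\varepsilon),\qquad y_{i+1}'=-1+O(\varepsilon).$$

This gives the three phases. In the same way, timer $l$ is unused until its $y$-coordinate returns to zero, at time $1+l\delta+O(\varepsilon)$ after the start of phase 2. For the rest of the round this coordinate stays zero and $h_l=1+O(\varepsilon)$. So (4.4) holds, with no exceptional intervals.

A triple with growth vector $-\mathbf 1+O(\varepsilon)$ has $y'>0$ and is unused. For a triple with growth vector $\sigma+O(\varepsilon)$, use the notation of (3.1) and put

$$W_0=Cy_1+3y_2+y_3.$$

Since $v_iy_i'=0$ almost everywhere, we have $v_i\le s_i$. If $y_1>0$, then $v_1=0$ and $y_1'<-1$, so $W_0'\le-1$ for large $C$. Almost everywhere on $\{y_1=0\}$ we have $y_1'=0$ and $\xi_1=O(\varepsilon)$, and therefore

$$W_0'=-3\xi_2y_2'-\xi_3y_3'=-3\xi_2^2-\xi_3^2+O(\varepsilon).$$

If $W_0>0$ there, then $\xi_2=-1$ or $\xi_3=-1$. Thus $W_0'\le-\frac12$ whenever $W_0>0$.

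Consequently $X_j$ keeps $y=0$ until its window. It has $W_0=O(\delta)$ when the last timer returns, and is back at $y=0$ before phase 2 ends. The exact form of Lemma 5(b) now gives (4.5) without errors. So $y=\rho_0e_2$ at time $\tau_*+\ell=\rho_0\tau_*$.

For uniqueness we use the contraction argument of Harrison and Reiman (1981). Consider a short interval outside the windows, with a given initial state. By what we have shown, each species is of one of three kinds:

* it is unused in every continuation;
* it keeps $y_i=0$ in every continuation;
* it starts with $y_i=0$ and belongs to a triple that has not yet come back to rest.

Call the last two sets $S$ and $J$. Eliminating $w_S$ gives $y_J'=\tilde Mw_J-\tilde r$. In the model $\tilde M=M_{JJ}$. Since $J$ contains at most two members of each triple, the matrix $Q$ of absolute values of the entries of $I-\tilde M$ is then nilpotent. So $Q$ has spectral radius less than 1 throughout $\mathcal U$.

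By (4.3), for $i\in J$ the increment $\Delta u_i$ is the running maximum of $\tilde r_i\Delta\tau+((I-\tilde M)\Delta u_J)_i$. The vector $\zeta$ of supremum distances between the $\Delta u_i$ of two solutions thus satisfies $\zeta\le Q\zeta$. Hence $\zeta=0$. ∎

For $\theta\in\mathbb T^m$, let $y^\theta$ be the solution on $[\tau_*,\rho_0\tau_*]$ that starts at $e_2$ and whose increments in window $j$ are given by the spiral

$$\tau\mapsto\rho_j^{-\theta_j}\,Y_j(\rho_j^{\theta_j}\tau).\tag{4.8}$$

These increments are admissible in (4.3). Indeed, the vectors $w^{F_j\cup\{i\}}$ are nonnegative, the species they use have $y=0$, and the window ends when the first species outside $F_j\cup X_j$ reaches $y=0$. So $y^\theta$ exists, and by Lemma 8 it is unique.

It is also continuous in $\theta$. A uniform limit of solutions of (4.3) is a solution. The endpoints of the windows converge too, because the timers approach $y=0$ at a speed bounded below. Continuity now follows from compactness and uniqueness.

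Put

$$U^\theta(\tau)=\big(\tau,\ M^{-1}(y^\theta(\tau)+r\tau)\big).$$

This curve runs from a point $U_*$, independent of $\theta$, to $\rho_0U_*$, and its derivative is $(1,w)$. Every species is used at some stage, so $(\rho_0-1)U_*$ is positive. Hence $U^\theta$ defines a CFP path, with $t$ equal to the sum of its components.

Let $t_*$ be the initial value of $t$, and put $p=U_*/t_*$. For $0\le\varphi\le1$, let $Z(\varphi,\theta)$ be the point $U^\theta/t$ at time $t=t_*\rho_0^\varphi$. Then $Z$ is continuous, takes values in $\operatorname{int}S_n$, and satisfies

$$Z(0,\theta)=Z(1,\theta)=p.$$

**4.6 (AR).** *The map $\Phi$.* Return to the solution of RE, and let

$$\theta_k=\Big(\frac{\log T_k}{\log\rho_j}\Big)_{1\le j\le m}\in\mathbb T^m.$$

The functions $y(T_k\tau)/T_k$ and $u(T_k\tau)/T_k$ are uniformly Lipschitz. Any limit of them solves (4.3), by (4.2) and because $w_i=e^{-y_i}\le B$. By (4.6), the limit has $y(\tau_*)=e_2$. Along a subsequence with $\theta_k\to\theta$, Lemma 7 shows that its increments in the windows are (4.8). So the limit is $y^\theta$. Therefore

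$$\frac{(T_k\tau,\ u(T_k\tau))}{T_k}-U^{\theta_k}(\tau)\to0\qquad\text{uniformly on }[\tau_*,\rho_0\tau_*].\tag{4.9}$$

Since $tz(t)=(\tau,u)$ and $dt/d\tau\ge1$, this means that

$$z(T_kt_*\rho_0^\varphi)-Z(\varphi,\theta_k)\to0\qquad\text{uniformly in }\varphi\in[0,1].$$

For $0\le\varphi\le1$ and $\psi\in\mathbb T^m$, define

$$\Phi(\varphi,\psi)=Z(\varphi,\theta),\qquad\theta_j=\psi_j-\frac{\log t_*+\varphi\log\rho_0}{\log\rho_j}.\tag{4.10}$$

Since $\Phi=p$ at $\varphi=0$ and at $\varphi=1$, it is continuous on $\mathbb T^d$. We obtain (2.1) with $c=-\log(Tt_*)/\log\rho_0$.

Next we show that $Z$ is one-to-one on the open set of $(\varphi,\theta)$ that correspond to times in the interior of the last window. At such times, $u_1$ still has the value it had at the end of phase 1, which does not depend on $\theta$. So the point $z=Z(\varphi,\theta)$ determines $t=u_1/z_1$. Hence it determines $\varphi$ and the vector $(\tau,u)$.

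Suppose $\theta_1,\dots,\theta_{j-1}$ have been recovered. Then the path is known up to the start of window $j$. The triple $X_j$ has not been used since the end of that window. So we know its increment $\Delta u_{X_j}$ over the window, or over the elapsed part of it if $j=m$. Eliminating the species of $F_j$ shows that at the end of this interval

$$y_{X_j}=\hat M\,\Delta u_{X_j}-\hat r\,\Delta\tau,$$

where $\hat M$ and $\hat r$ depend only on the game, and $\hat r$ is close to $\mathbf 1$. On a spiral, the smallest component of $y_{X_j}$ is zero. This determines $\Delta\tau$ and then $y_{X_j}$. The direction of $y_{X_j}$ gives $\theta_j+\log\Delta\tau/\log\rho_j$ modulo 1, and hence $\theta_j$. By induction, $z$ determines $\theta$. This proves Theorem 1(b).

The map $A\mapsto(1/\log\rho_j)_j$ is a submersion, so the rationally dependent frequency vectors have a null preimage. For all other games, the linear flow on $\mathbb T^d$ is minimal and uniquely ergodic. Theorem 1(c) now follows from (2.1). ∎

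**4.7 (BR).** *The attractor.* By Lemma 8, every BR path from $p$ returns to $p$ after time $\log\rho_0$. So $\Lambda$ is compact and no path leaves it. It does not contain $E$, since the clock never has $y=0$ there. Along the linear flow, $\theta$ in (4.10) is constant while $\varphi$ runs from 0 to 1. Hence $\Phi$ maps each orbit of the flow to a BR path in $\Lambda$.

It remains to prove stability. All paths in $\Lambda$ coincide in phase 3. Let $p'$ be a point in the middle of this phase, and consider a CFP path starting close to $p'$, with $t=1$. By 4.1 it has $y\ge0$ after a short time. The estimates in the proof of Lemma 8 then bring species 3, the timers, and finally all the $X_j$ to $y=0$, again in a short time.

The path therefore reaches a state $y=He_2$ at a time $\tau_0$ with $\tau_0/H$ close to $\tau_*$. System (4.3) is invariant under scaling and under time shifts. So from then on

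$$tz=H\,U+(\tau_0-H\tau_*)\,(1,M^{-1}r),\tag{4.11}$$

where $U$ is the vector $tz$ of some CFP path from $U_*$. The second term is small and constant. Hence $z$ stays close to $\Lambda$, and its distance from $\Lambda$ is $O(1/t)$, uniformly over these paths.

By upper semicontinuity, every path starting near $\Lambda$ stays near it until it passes close to $p'$. This takes BR time at most $2\log\rho_0$. So $\Lambda$ is stable and uniformly attracts a neighborhood. This proves Theorem 2. ∎

## 5. LARGE RANDOM GAMES

The set $\mathcal U$ is small, but a large game has many subgames.

**THEOREM 3.** *Fix $d\ge2$, and let the entries of an $n\times n$ payoff matrix be independent and uniformly distributed on $[0,1]$. With probability tending to one as $n\to\infty$, there is a nonempty open set of initial states for which (2.1) holds. Here the frequencies are rationally independent, and $\Phi:\mathbb T^d\to S_n$ is continuous and one-to-one on a nonempty open set.*

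**LEMMA 9.** *Suppose a game has a subgame in $\mathcal U$, and no strategy outside the subgame is a best reply at any point of its set $\Lambda$. Then (2.1) holds for a nonempty open set of initial states of the whole game. This remains true, with the same $\rho_j$ and another such map $\Phi$, if the columns of the payoff matrix are multiplied by positive constants.*

*Proof.* Near $\Lambda$ the outside strategies are not played by CFP. Their weights in $tz$ are constant, and they add only another small constant term to (4.11). So $\Lambda$ is stable and uniformly attracting in the whole game.

We now argue as in Hofbauer, Sorin, and Viossat (2009). Start RE with $x_i(0)$ proportional to $\exp(t_0(Ap)_i+b_i)$, where $|b_i|<1$ and $t_0$ is large. These initial states form an open set. Put

$$\hat z=\frac{t_0p+\int_0^tx}{t_0+t}.$$

Then $x_i(t)$ is proportional to $\exp((t_0+t)(A\hat z)_i+b_i)$, and in the time $\log(t_0+t)$ the derivative of $\hat z$ is $x-\hat z$. As $t_0+t\to\infty$, every limit of segments of $\hat z$ of bounded length in this time is therefore a BR path. For large $t_0$, uniform attraction implies that $\hat z$ stays near $\Lambda$ and converges to it.

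Strategy 0 is a best reply on $\Lambda$, so $x_l/x_0$ decays exponentially for every outside strategy $l$. The species of the subgame thus obey (2.2) with an exponentially decaying term $g$. Since $E\notin\Lambda$, the second alternative of 4.2 holds. Section 4 gives (4.9) and (2.1).

Multiplying column $j$ by $k_j>0$ transforms the solutions of RE, up to a change of time, so that $\int x_j$ is divided by $k_j$. Thus (4.9) is preserved under this linear map, and the construction of $Z$ and $\Phi$ applies to the transformed curves $U^\theta$. ∎

*Proof of Theorem 3.* We count suitable subgames by their first two moments, as Hart, Rinott, and Weiss (2008) did for evolutionarily stable strategies with two-point support.

Let $k=5d-1$. Adding a constant to all payoffs preserves $\mathcal U$. So for some large $b$ there is a nonempty open set $\mathcal V$ of $k\times k$ matrices with entries in $(b,2b)$ and $-\mathcal V\subset\mathcal U$. All coordinates of points of $\Lambda$ are at least $\min_ip_i/\rho_0$. After shrinking $\mathcal V$, they are at least some fixed $\zeta>0$. Put $C=2b/\zeta$.

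Let $L=\lfloor\log_2n\rfloor$. Consider sets $I$ of $k$ strategies, taken in increasing order, and integer vectors $\nu=(\nu_j)_{j\in I}$ with

$$\nu_j\ge\frac{L}{2k},\qquad\sum_{j\in I}\nu_j=L.$$

For each $I$, the number of such vectors is of order $L^{k-1}$. For $j\in I$ write $b_{ij}=2^{\nu_j}(1-a_{ij})$. Let $\Omega(I,\nu)$ be the event that

$$(b_{ij})_{i,j\in I}\in\mathcal V\qquad\text{and}\qquad\max_{j\in I}b_{lj}>C\quad\text{for all }l\notin I.$$

On this event, subtract 1 from all payoffs and multiply each column $j\in I$ by $2^{\nu_j}$. The subgame on $I$ then lies in $\mathcal U$. On its set $\Lambda$, the strategies in $I$ earn more than $-2b$, and all others earn less than $-C\zeta=-2b$. So Lemma 9 applies. The frequencies are almost surely independent, by Theorem 1(c).

It remains to show that the number $N$ of events $\Omega(I,\nu)$ that occur is positive with probability tending to one. For large $n$,

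$$\Pr\Omega(I,\nu)=\operatorname{vol}(\mathcal V)\,2^{-kL}\,(1-C^k2^{-L})^{n-k},$$

which is of order $n^{-k}$. Hence $\mathbb EN$ is of order $L^{k-1}$ and tends to infinity.

Events with the same $I$ and different $\nu$ exclude each other. Events with disjoint sets $I$ are independent, since they involve different columns.

Now suppose $|I\cap I'|=q$ with $0<q<k$. We use three disjoint groups of entries. The conditions on the block $I\times I$ have probability $O(n^{-k})$. Those on $(I'\setminus I)\times I'$ have probability $O(n^{-(k-q)})$. One further entry, in $(I\cap I')\times(I'\setminus I)$, gives a factor $O(n^{-1/(2k)})$.

There are $O(n^{2k-q}L^{2k})$ such pairs of events, so together they contribute $o(1)$ to $\mathbb EN^2$. Thus $\operatorname{Var}N\le\mathbb EN+o(1)$, and Chebyshev's inequality gives $\Pr(N=0)\to0$. ∎

## 6. CONCLUSION

Equilibria, Shapley polygons, and chaotic motions do not exhaust the persistent long-run behaviors of time averages. Quasiperiodic motion with any number of frequencies must be added. In an open set of games it governs almost all initial states. In most large games with uniform random payoffs it governs an open set of them, though we make no claim about the size of that set.

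Our proof that the frequencies do not lock rests on the linearity of payoffs, which also underlies the link between AR and BR. The logarithms of the ratios $x_i/x_j$ depend only on how much each strategy has been played, and not on the order of play. Once a group of strategies is back in balance, the route it took is forgotten.

Two questions remain open here.

(1) What is the least number of strategies for which Theorem 1 holds with two frequencies? Our construction uses nine. It relies on asymptotically stable mixed rest points in faces, so it does not carry over to games between two populations.

(2) In our games BR has many solutions through $p$, and the quasiperiodic ones are selected by the replicator equation. Is there a set of two-person games of positive measure with a quasiperiodic BR attractor on which solutions are unique?

## REFERENCES

AUBIN, J.-P., AND CELLINA, A. (1984). *Differential Inclusions.* Berlin: Springer-Verlag.

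CHAWANYA, T. (1995). "A New Type of Irregular Motion in a Class of Game Dynamics Systems," *Progr. Theor. Phys.* **94**, 163–179.

CHAWANYA, T. (1996). "Infinitely Many Attractors in Game Dynamics System," *Progr. Theor. Phys.* **95**, 679–684.

COWAN, S. (1992). "Dynamical Systems Arising from Game Theory," Ph.D. thesis, University of California, Berkeley.

DRIVAS, T. D., AND MAILYBAEV, A. A. (2021). "'Life after Death' in Ordinary Differential Equations with a Non-Lipschitz Singularity," *Nonlinearity* **34**, 2296–2326.

GAUNERSDORFER, A., AND HOFBAUER, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econ. Behav.* **11**, 279–303.

GILBOA, I., AND MATSUI, A. (1991). "Social Stability and Equilibrium," *Econometrica* **59**, 859–867.

HARRISON, J. M., AND REIMAN, M. I. (1981). "Reflected Brownian Motion on an Orthant," *Ann. Probab.* **9**, 302–308.

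HART, S., RINOTT, Y., AND WEISS, B. (2008). "Evolutionarily Stable Strategies of Random Games, and the Vertices of Random Polygons," *Ann. Appl. Probab.* **18**, 259–287.

HOFBAUER, J. (1981). "On the Occurrence of Limit Cycles in the Volterra–Lotka Equation," *Nonlinear Anal.* **5**, 1003–1007.

HOFBAUER, J., SORIN, S., AND VIOSSAT, Y. (2009). "Time Average Replicator and Best-Reply Dynamics," *Math. Oper. Res.* **34**, 263–269.

MAY, R. M., AND LEONARD, W. J. (1975). "Nonlinear Aspects of Competition between Three Species," *SIAM J. Appl. Math.* **29**, 243–253.

OSTROVSKI, G., AND VAN STRIEN, S. (2011). "Piecewise Linear Hamiltonian Flows Associated to Zero-Sum Games: Transition Combinatorics and Questions on Ergodicity," *Regul. Chaotic Dyn.* **16**, 128–153.

SAMELSON, H., THRALL, R. M., AND WESLER, O. (1958). "A Partition Theorem for Euclidean $n$-Space," *Proc. Amer. Math. Soc.* **9**, 805–807.

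SCHUSTER, P., SIGMUND, K., AND WOLFF, R. (1979). "On $\omega$-Limits for Competition between Three Species," *SIAM J. Appl. Math.* **37**, 49–54.

SHAPLEY, L. S. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory*, pp. 1–28. Princeton, NJ: Princeton Univ. Press.

VAN STRIEN, S., AND SPARROW, C. (2011). "Fictitious Play in $3\times3$ Games: Chaos and Dithering Behaviour," *Games Econ. Behav.* **73**, 262–286.
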